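\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Price of Maximum Throughput in Packet Latency\\ on Adversarial Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic broadcasting by $n$ stations against leaky-bucket adversaries of injection rate~$\rho$, fixed jamming rate~$\lambda$, and burstiness~$\beta$.
Let $\eps=1-\rho-\lambda$.
We ask how small packet latency can be for $\eps>0$ if the same algorithm must keep its queues bounded at full load, that is, for $\eps=0$.
The previous bound was $\cO((n^2+\beta)/\eps)$.
We give an algorithm that uses control bits, knows only~$n$, and never queues more than $\cO(n^2+\beta)$ packets.
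Its latency is $\cO((n\log n/\log\log n+\beta)/\eps)$ without jamming and $\cO((n\sqrt\beta+n\log^2n+\beta)/\eps)$ with jamming.
As $\eps\to0$, the first bound is optimal for $\beta\ge n^{\Omega(1)}$, and the second is optimal for $\beta\ge\log^4n$ on channels without collision detection.
The algorithm creates collisions on purpose.
We show that algorithms that only poll stations one at a time cannot improve on the previous bound when $n,\beta\ge256$.
\end{abstract}

\section{Introduction}

We consider deterministic distributed broadcasting on a multiple access channel whose packet arrivals and jamming are controlled by an adversary.
The adversary has injection rate~$\rho$, jamming rate~$\lambda$, and burstiness~$\beta$.
We call $\eps=1-\rho-\lambda$ its \emph{slack} and refer to $\eps=0$ as \emph{full load}.

Anantharamu, Chlebus, Kowalski and Rokicki~\cite{ACKR} bounded the queues and packet latency of a range of algorithms in this model.
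Their bounds leave a designer with a choice.
The old-go-first algorithms \textsc{OF-RRW} and \textsc{OFC-RRW} have latency $2n/\eps+\cO(\beta)$ on $n$ stations, but their queues grow without bound at full load.
Algorithm \textsc{Move-Big-To-Front} (\textsc{MBTF}) and its version \textsc{C-MBTF} for jamming have $\cO(n^2+\beta)$ queues even at full load, but their latency is of order $(n^2+\beta)/\eps$.
This paper asks how much of that loss is necessary: \emph{what does stability at full load cost in packet latency below full load?}

\paragraph{A summary of the results.}
Fix $n$, $\lambda$ and~$\beta$, and let $L(\eps)$ be the worst-case latency of an algorithm against the adversary of slack~$\eps$.
The same algorithm is used for all injection rates.
Its \emph{latency coefficient} is
\[
\ell^*=\liminf_{\eps\to0}\ \eps\,L(\eps)\ .
\]
The old-go-first algorithms above have $\ell^*\le 2n$, whatever $\lambda$ and $\beta$ are.
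Table~\ref{tab} shows the best coefficient of algorithms that are stable at full load.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|l|l|}
\hline
Setting & Lower bound & Upper bound & Tight for\\
\hline\hline
polling & $\Omega(n^2+\beta)$, Thm~\ref{thm:polling} & $\cO(n^2+\beta)$, \cite{ACKR} & all $\beta$\\
\hline
no jamming & $\Omega\bigl(\frac{n\log b}{\log\log b}+\beta\bigr)$, Thm~\ref{thm:log} & $\cO\bigl(\frac{n\log n}{\log\log n}+\beta\bigr)$, Thm~\ref{thm:upper} & $\beta\ge n^{\Omega(1)}$\\
\hline
jamming & $\Omega(n\sqrt\beta+\beta)$, Thm~\ref{thm:jam} & $\cO(n\sqrt\beta+n\log^2n+\beta)$, Thm~\ref{thm:upper} & $\beta\ge\log^4n$\\
\hline
\end{tabular}
\caption{\label{tab}
Latency coefficients of deterministic algorithms that are stable at full load, for $n,\beta\ge256$, with $b=\min(n,\beta)$ and fixed~$\lambda$.
The first row holds with or without jamming.
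The lower bound in the last row assumes that there is no collision detection.}
\end{table}

For example, let $\beta=n$.
Compared with the coefficient~$2n$, stability at full load costs a factor of $\Theta(\log n/\log\log n)$ without jamming, and a factor of $\Theta(\sqrt n)$ with jamming and no collision detection.
It costs a factor of $\Theta(n)$ for polling algorithms, which give the channel to one station at a time.
In particular, \textsc{MBTF} and \textsc{C-MBTF} are optimal in that class.

One algorithm, called \textsc{Audit}, attains both new upper bounds.
It needs neither collision detection nor knowledge of the adversary, and its latency bounds hold for every $\eps>0$.
Its queue bound is of the same order as that of \textsc{MBTF}.
The lower bounds apply even to algorithms that know $\lambda$ and~$\beta$ and send arbitrarily many control bits.

\paragraph{Previous work on adversarial multiple access channels.}
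Chlebus et al.~\cite{CKR12} introduced deterministic broadcasting by stations with queues under adversarial injection.
In~\cite{CKR09}, they developed \textsc{MBTF} and proved that $\Omega(n^2)$ queues are unavoidable at injection rate~$1$.
They also proved that an algorithm stable at this rate cannot guarantee that every packet is eventually heard.
Bie\'nkowski et al.~\cite{BJKK} gave algorithm \textsc{Scan-And-Trim}, which has asymptotically optimal competitive bounds on queues under unrestricted injections.
Latency under individual injection rates, or with at most one station activated per round, was studied in~\cite{ACK,AC,ACR}.
For general leaky-bucket adversaries, the bounds of~\cite{ACKR} are the best we know for algorithms that are stable at full load.
See~\cite{survey} for a survey.

\paragraph{Related work.}
Several of our tools have earlier sources.
Keeping packets in reserve, so that a later poll is not wasted, is the idea behind \textsc{MBTF}.
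The first step of our audits follows the approach of \textsc{Scan-And-Trim}, and our snapshots are a form of the old-go-first rule of~\cite{ACKR}.
Signalling by colliding with a known transmitter was used by Kowalski and Pelc~\cite{KP} and by Anantharamu and Chlebus~\cite{AC}.
Having sites report when a local count crosses a threshold is standard in distributed monitoring~\cite{CMY}.
Our lower bounds force wasted rounds by extending executions, as in~\cite{CKR09}, and they fix the inputs of stations as late as possible, as in the conflict-resolution bound of Greenberg and Winograd~\cite{GW}.

\paragraph{Structure of the document.}
Section~\ref{sec:prelim} defines the model.
The algorithm is specified in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:upper}.
Section~\ref{sec:polling} sets up the lower-bound method and applies it to polling.
Sections~\ref{sec:nojam} and~\ref{sec:jam} treat arbitrary algorithms without and with jamming.
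Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Multiple access channels.}
We use the model of~\cite{ACKR}.
Stations $0,\ldots,n-1$, where $n\ge3$, operate in synchronous rounds $1,2,\ldots$ and start with empty queues.
A message consists of control bits and at most one packet.
In each round, stations first transmit, then all receive the same feedback, and then new packets are injected.
A round that is not jammed is \emph{clear}.
A message is \emph{heard} when it is the only one transmitted in a clear round.
Without collision detection, all rounds in which nothing is heard look alike.
With collision detection, clear silent rounds can be told from the other such rounds.

\paragraph{Adversaries.}
In any $t$ consecutive rounds, an adversary of type $(\rho,\lambda,\beta)$ injects at most $\rho t+\beta$ packets and jams at most $\lambda t+\beta$ rounds.
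Here $\beta\ge1$, $\lambda<1$, and $\eps=1-\rho-\lambda\ge0$.
We write $\lambda=0$ for a channel on which no round is ever jammed.
Constants in asymptotic notation may depend on~$\lambda$ only.

A round is \emph{wasted} if it is clear and no packet is heard in it.
In an interval of $t$ rounds, of which $w$ are wasted, at least $(1-\lambda)t-\beta-w$ packets are heard.
Hence, over this interval,
\begin{equation}
\label{eq:drift}
\text{the number of queued packets grows by at most }\ w+2\beta-\eps t\ .
\end{equation}
The jamming constraint also implies that
\begin{equation}
\label{eq:stretch}
\text{an interval with $c$ clear rounds has length at most }\ (c+\beta)/(1-\lambda)\ .
\end{equation}

\paragraph{Algorithms and their performance.}
An algorithm is \emph{stable} against an adversary if the number of queued packets is bounded in every execution.
Its \emph{latency} is the supremum of the times from the injection of a packet until it is heard.
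A \emph{polling algorithm} allows at most one station to transmit in a round, and this station is determined by the past feedback.
Algorithms \textsc{MBTF} and \textsc{C-MBTF} are of this kind.

We let a station send its packets in any order, which is only a convenience of exposition.
Our algorithm depends only on numbers of packets, and sending the oldest packet in place of the designated one does not increase latency.

\section{A Broadcast Algorithm}
\label{sec:alg}

To bound latency, an algorithm has to empty the short queues from time to time, and doing so exposes it to wasted rounds.
It can afford these once it has verified that the total number of packets has dropped.
Algorithm \textsc{Audit} watches the number of packets it knows about.
When this number drops, it runs an \emph{audit} to find out whether the missing packets have been injected elsewhere.
At full load there may be infinitely many audits, so the task is to make them waste few rounds in total.

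\paragraph{Data.}
Let $C=5n$, and let $K$ be the least integer with $K\ge55$ and $K^K\ge2C$.
Thus $K=\Theta(\log n/\log\log n)$.
A packet is \emph{hidden} when injected, and may later become \emph{reserved} or \emph{listed}.
All stations know the number $r_i$ of reserved packets of each station~$i$, called its \emph{reserve}.
They also maintain identical copies of a first-in-first-out \emph{list}, which records the owner of each listed packet.
Let $P$ be the number of packets that are reserved or listed.
Each station is publicly classified as \emph{rich} or \emph{poor}.

\paragraph{Basic operations.}
Serves and polls below have a single transmitter, which repeats its message until it is heard.
A probe takes exactly one round.
\begin{description}
\item[\rm\emph{Snapshot}:] Each station $i$ privately notes its hidden packets and their number~$x_i$. This takes no time.
\item[\rm\emph{Serve}:] The owner of the first listed packet transmits it.
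\item[\rm\emph{Poll of $i$}:] The $x_i$ noted packets become reserved.
Station $i$ reports $x_i$ and attaches a reserved packet if it has one.
Its reserve becomes $\max(0,r_i+x_i-1)$.
A station is polled at most once per snapshot.
\item[\rm\emph{Probe of $i$}:] The owner of the first listed packet transmits it, and station $i$ spoils the round if it is \emph{flagged}.
It does so by transmitting a control message or, if it is the owner, by keeping silent.
\end{description}

\paragraph{Searches.}
A search finds all poor stations that are flagged, under a condition that each station evaluates privately.
It has a \emph{weight} $g\in\{1,K^2\}$ and uses a public counter~$R_g$.
Both counters start at~$1$ and are never reset.

Initially all poor stations are candidates.
The search makes $R_g$ passes.
Each pass probes every remaining candidate once and drops those in whose probes a packet is heard.
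Then the survivors take turns, each transmitting until it is heard.
A flagged survivor is polled, and an unflagged one says that it is unflagged in a message without a packet.
If there are $k$ flagged and $u$ unflagged survivors and $u>R_g(k+g)$, then $R_g$ is doubled.

\paragraph{Audits.}
An audit takes a snapshot and performs the following steps, stopping as soon as it \emph{succeeds}.
Ties between reserves are broken by names.
\begin{enumerate}
\item Poll the rich stations in nonincreasing order of reserves.
Succeed as soon as the first $p\ge1$ of them have reported at least $2p$ packets in total.
\item Search with weight~$1$, where $i$ is flagged if $x_i>C$.
Succeed if some station is flagged.
\item Search with weight~$K^2$, where $i$ is flagged if $x_i>K(r_i+1)$.
Then poll the unflagged poor stations in nonincreasing order of reserves.
Succeed as soon as the flagged stations and the first $p\ge0$ unflagged ones have together reported at least $K(n+p)$ packets.
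\end{enumerate}
If no step succeeds, the audit \emph{fails}.
After a successful audit, every station with $r_i\ge C$ becomes or remains rich, and $r_i-C$ of its reserved packets are appended to the list.

\paragraph{Phases.}
A round is \emph{charged} if it is a probe of a flagged station or if a message without a packet is heard in it.
Every wasted round is charged.
All stations can count the charged rounds, since each search identifies its flagged stations.

An execution is a sequence of phases.
When a phase begins, all reserved packets are appended to the list and all stations become poor.
This is the only way for a rich station to become poor.
Let $\Lambda$ be the value of~$P$ at this moment.
Let $D$ be $3Kn$ plus the number of charged rounds in the previous phase, if there is one.
\begin{itemize}
\item If $\Lambda\le D+nC+2n$, the phase is \emph{light}.
Serve the whole list, take a snapshot, and poll every station.
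\item Otherwise the phase is \emph{heavy}.
Serve until $P=\Lambda-D$ and run an audit.
Repeat this until an audit fails, which ends the phase.
\end{itemize}

\section{Upper Bounds on Queues and Latency}
\label{sec:upper}

We first verify that heavy phases are well defined.

\begin{lemma}
\label{lem:audit}
At most $3n$ packets are heard in an audit, and the list is nonempty whenever it is needed.
A successful audit increases $P$ by at least the number of its polls.
A failed audit polls every station and has $\sum_ix_i\le3Kn$.
\end{lemma}

\begin{proof}
An audit has at most $n$ polls, and each of its two searches uses at most $n$ listed packets.
Between audits, $P\ge\Lambda-D>nC+2n$ and at most $nC$ packets are reserved, so more than $2n$ are listed.
A success in step~1 adds at least $2p$ to~$P$ and removes at most~$p$.
A later success adds at least $5n$ and removes at most~$3n$.
In a failed audit, the rich stations are all polled in step~1 and report at most $2n$ packets.
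The poor ones are all polled in step~3 and report at most~$2Kn$.
\end{proof}

The next three lemmas concern one heavy phase, which may be infinite.

\begin{lemma}
\label{lem:count}
Step~2 flags at most $n$ stations in total, and at most $10n/(K-1)$ audits succeed in step~3.
In particular, at most $2n$ successful audits go beyond step~1.
\end{lemma}

\begin{proof}
A station flagged in step~2 becomes rich, which gives the first claim.
Assign the value $r_i$ to each poor station and $2C$ to each rich one.
The total value lies in $[0,10n^2]$, and successes in steps 1 and~2 do not decrease it.
In step~3, every poor station has $r_i<C$ and $x_i\le C$, so a poll increases its value by at least $x_i-1$.
A success in step~3 therefore increases the total by at least $(K-1)n$.
\end{proof}

\begin{lemma}
\label{lem:rich}
When an audit begins, every rich station has a positive reserve.
\end{lemma}

\begin{proof}
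Put $s_i=C-r_i$ for a rich station~$i$, and $s(A)=\sum_{i\in A}s_i$.
Let $f$ be the number of earlier audits of the phase that went beyond step~1, and let $\varphi(j)=j(2n+f-j)$.
We show by induction on audits that
\[
s(A)\le\varphi(|A|)\qquad\text{for every set $A$ of rich stations.}
\]
Since $f\le2n$ by Lemma~\ref{lem:count}, this gives $s_i<4n<C$.

Consider a successful audit, and let primes denote the values after it.
Newly rich stations have $s_i'=0$.
As $\varphi$ is increasing on $[0,n]$, it suffices to consider sets $A$ whose members all have $s_i'>0$.
Such a member was already rich.
It has $s_i'=s_i+1-x_i$ if it was polled, and $s_i'=s_i$ otherwise.
Let $j=|A|$.
If the audit goes beyond step~1, then $s(A)$ grows by at most~$j$, while $\varphi(j)$ grows by~$j$.

Suppose that the audit succeeds in step~1.
It stops at the first opportunity, so the last $q$ polled stations report at least $2q$ packets, for every~$q$.
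If all polled stations are in~$A$, it follows that $s'(A)\le s(A)$.
Otherwise, let $z$ be the last polled station outside~$A$.
Let $B$ be the set of members of $A$ polled before~$z$, and let $h=|B|$.
The stations polled after $z$ contribute no net increase, so $s'(A)\le s(A)+h$.
The polling order gives $s(B)\le hs_z$.
Therefore
\begin{align*}
(h+1)\,s(A)&\le h\,s(A\cup\{z\})+s(A\setminus B)\\
&\le h\,\varphi(j+1)+\varphi(j-h)=(h+1)\bigl(\varphi(j)-h\bigr)\ ,
\end{align*}
and $s'(A)\le\varphi(j)$ follows.
\end{proof}

\begin{lemma}
\label{lem:poor}
Over all successful audits, the number of flags in step~3 plus the number of polls without a packet is at most $2Kn$.
\end{lemma}

\begin{proof}
Assign the potential $\ln(r_i+1)$ to each poor station and $\ln(2C)$ to each rich one.
The total $\Phi$ lies between $0$ and $n\ln(2C)\le nK\ln K$.
Successes in steps 1 and~2 do not decrease it.
By Lemma~\ref{lem:rich}, polls without a packet occur only in step~3, at unflagged stations.

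Consider a success in step~3.
The new reserve $r_i'$ of a poor station satisfies $r_i'+1\le2C$, so its new potential is at least $\ln(r_i'+1)$.
A flagged station gains at least $\ln K$.
For an unflagged polled station, write $a_i=r_i+1$, so that $x_i\le Ka_i$.
We have
\[
r_i'+1=\max(1,a_i+x_i-1)\ge(a_i+x_i)\,e^{-2/a_i}\ ,
\]
because $\ln\frac{m}{m-1}\le\frac2m$ for $m\ge2$.
By concavity of the logarithm, the station gains at least
\[
\ln\Bigl(1+\frac{x_i}{a_i}\Bigr)-\frac2{a_i}\ \ge\ \frac{\ln K}{K}\cdot\frac{x_i}{a_i}-\frac2{a_i}\ .
\]
By the stopping rule, the sum of $x_i-K$ over any suffix of the sequence of unflagged polled stations is nonnegative.
The numbers $1/a_i$ are nondecreasing along this sequence.
Summation by parts gives $\sum x_i/a_i\ge K\sum1/a_i$.
Since $\ln K>4$, these stations together gain at least
\[
(\ln K-2)\sum\frac1{a_i}\ \ge\ \frac{\ln K}2\sum\frac1{a_i}\ .
\]
A poll without a packet has $a_i=1$.
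So $\Phi$ grows by at least $\frac12\ln K$ for each event counted in the lemma.
\end{proof}

Next we estimate the effect of jamming on searches.

\begin{lemma}
\label{lem:search}
Without jamming, no unflagged candidate survives a search and $R_g=1$.
With jamming, $R_g=\cO(\log n+\sqrt{\beta/g})$ at all times.
\end{lemma}

\begin{proof}
An unflagged candidate survives a pass only if its probe is jammed, which gives the first claim.
Consider a search with $R_g=2h$ passes and $k$ flagged stations, where $\lambda^hn\le1$.
Let $u_j$ be the number of unflagged candidates left after pass~$j$.
Pass $j+1$ has $u_j+k$ rounds, so $u_{j+1}\le\lambda(u_j+k)+\beta$.
Hence
\[
u_h\le\lambda^hn+\frac{k+\beta}{1-\lambda}=\cO(k+\beta)\ .
\]
Let $S=u_{h+1}+\dots+u_{2h}$.
The last $h$ passes form an interval of at most $u_h+S+hk$ rounds, of which at least $S$ are jammed.
So $S\le\lambda(u_h+S+hk)+\beta$, which gives $S=\cO(hk+\beta)$.
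Thus $u_{2h}\le S/h\le c\,(k+\beta/R_g)$ for a constant~$c$.
If also $R_g\ge c$ and $R_g^2\ge c\beta/g$, then $u_{2h}\le R_g(k+g)$ and the counter is not doubled.
\end{proof}

\begin{lemma}
\label{lem:waste}
Every phase has at most $W$ charged rounds, where $W=\cO(Kn)$ without jamming and $W=\cO(n\sqrt\beta+n\log^2n)$ with jamming.
\end{lemma}

\begin{proof}
A light phase has at most $n$ charged rounds.
For a heavy phase, Lemmas~\ref{lem:count} and~\ref{lem:poor} give the following totals, which include the one possible failed audit:
\begin{itemize}
\item $\cO(Kn)$ polls without a packet;
\item $\cO(n)$ searches of weight~$1$, with at most $n$ flags;
\item $\cO(n/K+1)$ searches of weight~$K^2$, with $\cO(Kn)$ flags.
\end{itemize}
A search with $k$ flagged and $u$ unflagged survivors has $R_gk+u$ charged rounds.
Without jamming this equals~$k$, and the bound follows.

With jamming, $u\le R_g(k+g)$ unless the counter is doubled.
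A doubling requires $R_g<n$, so the unflagged survivors of all doubling searches number $\cO(n\log n)$.
By Lemma~\ref{lem:search} and $K=\cO(n)$, the other charged rounds of searches number
\[
\cO\bigl(n(\log n+\sqrt\beta)\bigr)+\cO\bigl(Kn(\log n+\sqrt\beta/K)\bigr)=\cO(n\sqrt\beta+n\log^2n)\ .\qedhere
\]
\end{proof}

Now we give the performance bounds.

\begin{theorem}
\label{thm:upper}
Let algorithm \textsc{Audit} be executed by $n$ stations against an adversary of type $(\rho,\lambda,\beta)$ with slack $\eps\ge0$.
Then $\cO(n^2+\beta)$ packets are queued in any round, and messages carry $\cO(\log(n+\beta))$ control bits.
If $\eps>0$, then packet latency is
\[
\cO\Bigl(\frac{n\log n/\log\log n+\beta}{\eps}\Bigr)\ \text{ without jamming,}\qquad
\cO\Bigl(\frac{n\sqrt\beta+n\log^2n+\beta}{\eps}\Bigr)\ \text{ with jamming.}
\]
\end{theorem}

\begin{proof}
Take $W\ge Kn$ as in Lemma~\ref{lem:waste}.
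Then $D\le4W$, and $W=\cO(n^2+\beta)$ since $n\sqrt\beta\le n^2+\beta$.
Let $\tau_j$ be the time of the last snapshot of phase~$j$, and let $Q_j$ be the number of packets queued then, with $\tau_0=Q_0=0$.
All stations are polled after this snapshot.
Hence the list at the start of phase $j+1$ consists of those of the $Q_j$ packets that have not been heard, and $Q_j-3n\le\Lambda\le Q_j$.
At most $2W$ rounds are wasted from $\tau_j$ to the end of phase $j+1$.

First consider the queues.
If phase $j+1$ is heavy and ends, then Lemma~\ref{lem:audit} gives
\[
Q_{j+1}\le\Lambda-D+3Kn\le Q_j\ .
\]
If it is light, then $Q_j\le D+nC+5n$, and $Q_{j+1}=\cO(n^2+\beta)$ by~\eqref{eq:drift}.
So all $Q_j$ are $\cO(n^2+\beta)$.
By~\eqref{eq:drift}, at most $Q_j+2W+2\beta$ packets are queued during phase $j+1$, even if it never ends.
This also bounds the reported numbers~$x_i$, and hence the number of control bits.

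Now let $\eps>0$ and $T=(2W+2\beta)/\eps$.
We show that $Q_j\le T$ and that every phase takes $\cO(T)$ rounds.
During a heavy phase $j+1$, at least $\Lambda-D-3n\ge Q_j-D-6n$ packets are queued.
By~\eqref{eq:drift}, the phase ends within $T+(D+6n)/\eps=\cO(T)$ rounds of~$\tau_j$.
If phase $j+1$ is light, then exactly $Q_j$ packets are heard between $\tau_j$ and~$\tau_{j+1}$.
So $\tau_{j+1}-\tau_j\ge Q_j$, and \eqref{eq:drift} gives
\[
Q_{j+1}\le(1-\eps)Q_j+2W+2\beta\ .
\]
By induction, $Q_j\le T$ for all~$j$.
A light phase thus has at most $T+n$ clear rounds, and takes $\cO(T)$ rounds by~\eqref{eq:stretch}.

Finally, consider a packet injected in phase~$j$.
By the start of phase $j+2$, which is within $\cO(T)$ rounds, it has been heard or is listed.
In the latter case, let $I$ be the interval from that moment until it is heard.
At most $T$ listed packets are heard in~$I$.
Every phase that meets~$I$, except possibly the last, is heavy, because a light phase serves the whole list.

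A heavy phase opens with $D$ serves, and $D$ exceeds both $n$ and the number of charged rounds of the previous phase.
So $I$ has at most $T+2W$ charged rounds, where $2W$ accounts for its last two phases.
The polls of a failed audit are outnumbered by the opening serves of its phase.
By Lemma~\ref{lem:audit}, the polls of a successful audit are followed by at least as many serves before the next audit.
So $I$ has at most $T+n$ polls, where $n$ accounts for its last audit.
Every clear round is charged, or completes a poll, or delivers a listed packet.
Hence $I$ has $\cO(T)$ clear rounds, and its length is $\cO(T)$ by~\eqref{eq:stretch}.
\end{proof}

\section{A Lower Bound for Polling Algorithms}
\label{sec:polling}

In this and the next two sections, we fix $n,\beta\ge256$, a rate $0\le\lambda<1$, and a deterministic algorithm that is stable against the adversary of type $(1-\lambda,\lambda,\beta)$.
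We may assume that its latency coefficient $\ell^*$ is finite.
Fix any $\ell>\ell^*$, and call $\eps$ \emph{good} if $L(\eps)<\ell/\eps$.
There are arbitrarily small good values of~$\eps$, and it suffices to bound $\ell$ from below.

\paragraph{Tame executions.}
Round $t$ is \emph{scheduled} if $\lfloor\lambda t\rfloor>\lfloor\lambda(t-1)\rfloor$.
Unless stated otherwise, the adversary jams exactly the scheduled rounds.
In each unscheduled round it earns a \emph{credit}, which it may spend on injecting a packet, keep for later, or \emph{discard}.
An execution is \emph{tame} if the adversary never holds more than $\beta/4$ credits and, for every~$t$, jams between $\lfloor\lambda t\rfloor$ and $\lfloor\lambda t\rfloor+\beta/2$ of the first $t$ rounds.

In a tame execution, an interval of $t$ rounds with $d$ discards has at most $\lambda t+1+\beta/2$ jammed rounds and at most
\begin{equation}
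\label{eq:tame}
(1-\lambda)t+1+\beta/4-d
\end{equation}
injections.
Tame executions are therefore legal at full load, and their queues are bounded.

A finite tame execution of length $t$ is \emph{settled} if it ends with no credits held and has exactly $\lfloor\lambda t\rfloor$ jammed rounds.
It then has as many clear rounds as credits earned, so at its end
\begin{equation}
\label{eq:balance}
\text{queued packets}=\text{wasted rounds}-\text{discards}\ .
\end{equation}
A settled execution is \emph{clean} if stations $1,\ldots,n-1$ end with empty queues.
The empty execution is clean.

\begin{lemma}
\label{lem:legal}
Let $\eps t_0\le1$.
Suppose that, in a tame execution, any $t$ consecutive rounds after round $t_0$ contain at least $\eps t-\beta/4$ discards.
Then the execution is legal for the adversary of slack~$\eps$.
\end{lemma}

\begin{proof}
Every interval of $t$ rounds has at least $\eps t-1-\beta/4$ discards.
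By~\eqref{eq:tame}, it has at most $(1-\lambda-\eps)t+2+\beta/2$ injections.
\end{proof}

The next lemma converts wasted rounds into latency.

\begin{lemma}
\label{lem:cycle}
Suppose that every clean execution has a settled extension with no new discards and at least $V\ge1$ new wasted rounds.
Then $\ell\ge\max(V,\beta)/2$.
\end{lemma}

\begin{proof}
We show how to make a settled execution of length $t_0$ clean.
Choose a sufficiently small good~$\eps$, and continue for $\lceil\ell/\eps\rceil$ rounds.
Discard every $\lfloor(1-\lambda)/\eps\rfloor$-th credit, and spend the others at once on station~$0$.
Any $t$ consecutive new rounds contain at least $\eps t-2$ discards, so Lemma~\ref{lem:legal} applies.
As $\eps$ is good, all packets injected by round $t_0$ are heard, and the result is clean.
The number of new discards tends to at most $\ell$ as $\eps\to0$, so we may assume that it is at most~$2\ell$.

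Alternate these extensions with those in the hypothesis.
If $V>2\ell$, then \eqref{eq:balance} shows that the resulting tame execution has unbounded queues, a contradiction.

If $\ell<\beta/2$, then cleaning needs no discards at all.
Indeed, for small~$\eps$, the total length $t_0+\lceil\ell/\eps\rceil$ is at most $\beta/(2\eps)$.
Then \eqref{eq:tame} is at most $(1-\lambda-\eps)t+1+3\beta/4$ for every interval, so the execution is legal for slack~$\eps$.
Now $V\ge1$ already gives unbounded queues.
\end{proof}

\begin{theorem}
\label{thm:polling}
Let $n,\beta\ge256$ and $0\le\lambda<1$.
A deterministic polling algorithm that is stable at full load has latency coefficient $\Omega(n^2+\beta)$, even with collision detection.
\end{theorem}

\begin{proof}
Start from a settled execution, and let $U$ be the set of empty stations other than~$0$.
The adversary spends every credit at once on a single member of~$U$, to be named later.
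Whenever a member of $U$ is given the channel in a clear round, we remove it from~$U$.
It has no packets, so the round is wasted.
The feedback is the same for all choices remaining in~$U$.

Eventually only one choice remains, since otherwise some choice would receive packets forever and never be heard.
We then name this station.
If $U$ initially had $m$ members, then $m-1$ rounds have been wasted and $m-1$ of these stations are still empty.
Starting from a clean execution and repeating, we waste $(n-2)+\dots+1$ rounds.
Lemma~\ref{lem:cycle} completes the proof.
\end{proof}

This bound is tight, since \textsc{MBTF} and \textsc{C-MBTF} are stable at full load and have latency $\cO((n^2+\beta)/\eps)$; see~\cite{CKR09} and \cite[Theorems 5 and~10]{ACKR}.

\section{A Lower Bound without Jamming}
\label{sec:nojam}

Let $\lambda=0$.
The adversary will slowly divert packets to $k$ stations.
The algorithm has to look for these packets, because their absence would mean positive slack, under which the latency bound applies.
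We show that looking costs either wasted rounds or packets of many other stations.

\begin{lemma}
\label{lem:step}
Let $k\le\beta/4$ be a positive multiple of~$4$, and let $U$ be a set of at least $4k$ stations other than~$0$.
Every settled execution has a settled extension without new discards in which packets are injected only into station~$0$ and into $k$ members of~$U$.
Each of these $k$ members receives at most $3\ell/k+2$ packets, and one of the following holds in the new rounds:
\begin{enumerate}
\item[(i)] at least $k/4$ rounds are wasted;
\item[(ii)] at least $|U|/2$ members of $U$ have a packet heard and receive none.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0$ be the length of the given execution.
Choose a good $\eps$ so small that $\eps t_0\le1$ and that $T=\lfloor k/(2\eps)\rfloor$ is at least $\max(k,k/(3\eps))$.
Let $N=\lceil3\ell/k\rceil+1$.
For $F\subseteq U$ with $|F|\le k$, define an extension $E_F$ by $N$ periods of $T$ rounds.
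In each period, the adversary saves its first $k$ credits.
In the $k$th round, it injects one packet into each member of~$F$ and discards $k-|F|$ credits.
It spends the remaining credits of the period at once on station~$0$.

If $|F|\le k/2$, then any $t$ consecutive new rounds have at least $\lfloor t/T\rfloor k/2\ge\eps t-k/2$ discards, and Lemma~\ref{lem:legal} applies.
Since $(N-1)T\ge\ell/\eps$, we obtain:
\begin{equation}
\label{eq:heard}
\text{if $|F|\le k/2$, then every member of $F$ is heard in the new rounds of $E_F$.}
\end{equation}

We now label members of $U$ as \emph{in} or \emph{out}, round by round, so that the feedback is the same for all $F$ that agree with the labels.
Given the past feedback, the action of a station depends only on whether it belongs to~$F$.
Call an unlabelled member of $U$ \emph{sensitive} in a round if it transmits in exactly one of these two cases.
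\begin{itemize}
\item If at least two stations are sensitive, label two of them so that both transmit.
\item If exactly one is sensitive, then the number of other transmitters is determined.
Label it so that it transmits if and only if this number is positive.
\item If none is sensitive, then the set of transmitters is determined.
If this set consists of one unlabelled member of~$U$, label it out.
Say that it \emph{pays} if its message then contains a packet.
\end{itemize}
In all cases the feedback is determined, even with collision detection, and no station that remains unlabelled is heard.
A station that is labelled without paying is labelled in a wasted round, and there are at most two such stations per round.

Stop as soon as $k/4$ rounds have been wasted or $|U|/2$ stations have paid.
This happens within the $N$ periods.
Otherwise, fewer than $k/2$ stations would be labelled in at the end, and some member of $U$ would be unlabelled.
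Adding it to those labelled in would give a set $F$ that violates~\eqref{eq:heard}.

When we stop, at most $k/2$ stations are labelled in, and at most $k/2+\lceil|U|/2\rceil\le|U|-k$ are labelled out.
So some $F$ of size exactly $k$ agrees with the labels, and $E_F$ is the required extension.
\end{proof}

\begin{theorem}
\label{thm:log}
Let $b=\min(n,\beta)\ge256$.
On a channel without jamming, a deterministic algorithm that is stable at full load has latency coefficient
\[
\Omega\Bigl(\frac{n\log b}{\log\log b}+\beta\Bigr)\ ,
\]
even with collision detection.
\end{theorem}

\begin{proof}
Let $z=3+384\ell/n$.
Suppose that a settled execution leaves at most $r$ packets in each of the stations $1,\ldots,n-1$, where $n/b\le r\le n/256$.
We describe a \emph{stage} that wastes at least $n/64$ rounds and leaves at most $zr$ packets in each of them.

Let $k$ be the largest multiple of~$4$ not exceeding $n/(64r)$.
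Then $n/(128r)\le k\le\beta/4$.
Start with $U=\{1,\ldots,n-1\}$ and apply Lemma~\ref{lem:step} $s=\lfloor n/(4k)\rfloor$ times, each time removing from $U$ the $k$ stations that received packets.
Throughout, $|U|\ge n/2\ge4k$.
Moreover, $s\ge n/(8k)\ge8r$.

An application with outcome~(ii) uses up at least $n/4$ of the packets that stations $1,\ldots,n-1$ held when the stage began.
There were at most $nr$ such packets, so this outcome occurs at most $4r\le s/2$ times.
The other applications waste at least $(s/2)(k/4)\ge n/64$ rounds.
Each of these stations receives packets in at most one application, so it ends with at most $r+3\ell/k+2\le zr$ packets.

From a clean execution, run stages with $r=n/b,\ zn/b,\ z^2n/b,\ldots$ for as long as $r\le n/256$.
Their number $h$ satisfies $h\ge1$ and $z^h>b/256$.
Lemma~\ref{lem:cycle} gives $\ell\ge\beta/2$ and $\ell\ge hn/128$.
The latter inequality implies $h\le z\le768\ell/n$.
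Hence $z^z>b/256$, so $z=\Omega(\log b/\log\log b)$, and $\ell\ge zn/768$ completes the proof.
\end{proof}

For any fixed $\delta>0$ and $\beta\ge n^\delta$, this matches Theorem~\ref{thm:upper}, with a constant that depends on~$\delta$.
Taking $\beta=n$ shows that no algorithm stable at full load has latency $\cO((n+\beta)/(1-\rho))$ for all $n$, $\beta$ and $\rho<1$.

\section{A Lower Bound with Jamming}
\label{sec:jam}

Without collision detection, jamming lets the adversary hide two stations among about $\sqrt\beta$ candidates so well that polling is asymptotically the best way to find them.

\begin{lemma}
\label{lem:pair}
Let $\lambda>0$, and suppose that there is no collision detection.
Let $f\ge1$ be an integer such that $m=2f+2\le\sqrt\beta$.
Suppose that a settled execution leaves $m$ stations other than~$0$ empty.
Then it has a settled extension with no new discards and at least $f$ new wasted rounds, in which only two stations other than~$0$ receive packets.
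\end{lemma}

\begin{proof}
Let $U$ be the set of these $m$ stations.
Whenever the adversary has two credits, it injects one packet into each station of a pair contained in~$U$, to be named later.
It jams all scheduled rounds, and also some others that depend on the pair.
We keep the feedback the same for all pairs in~$U$.
As before, a member of $U$ is sensitive in a round if its decision to transmit depends on whether it belongs to the pair.
An unscheduled round is handled as follows.
\begin{itemize}
\item If no member of $U$ is sensitive, the round is clear and its set of transmitters is determined.
If this set consists of one member of~$U$, we remove that station from~$U$.
It has no packets, so the round is wasted.
\item Otherwise the round is \emph{contested}.
The adversary jams it if and only if exactly one station transmits, so nothing is heard for any pair.
Each pair in $U$ for which the round is clear, and hence wasted, gets a \emph{point}.
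\end{itemize}
We stop as soon as $f$ stations have been removed or some pair in $U$ has $f$ points.
Until then, $|U|\ge f+3\ge4$.

We claim that a contested round awards at least $f$ points.
The number of transmitters for the pair $\{u,v\}$ has the form $c+w_u+w_v$.
Here $c$ does not depend on the pair, and the numbers $w_u\in\{-1,0,1\}$, for $u\in U$, are not all zero.
If they all equal~$1$, then both members of the pair transmit.
If they all equal~$-1$, then the other $|U|-2\ge2$ members of $U$ transmit.
In both cases every pair gets a point.
Otherwise $w_u\ne w_{u'}$ for some $u,u'\in U$.
For each other $v\in U$, at least one of $\{u,v\}$ and $\{u',v\}$ then gets a point.
This awards at least $|U|-2\ge f$ points, which proves the claim.

No pair collects more than $f$ points, so there are at most $\binom m2\le\beta/2$ contested rounds.
The execution is therefore tame for every pair in~$U$.
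No station that remains in $U$ is ever heard.
If the process did not stop, any pair in the final set $U$ would give a tame execution with unbounded queues.

When the process stops, name a pair in $U$ with $f$ points if there is one, and any pair in $U$ otherwise.
At least $f$ rounds have been wasted.
To settle the execution, spend all credits on station~$0$, and jam nothing until the number of jammed rounds again equals $\lfloor\lambda t\rfloor$.
This happens eventually because $\lambda>0$.
\end{proof}

\begin{theorem}
\label{thm:jam}
Let $n,\beta\ge256$ and $0<\lambda<1$.
On a channel without collision detection, a deterministic algorithm that is stable at full load has latency coefficient $\Omega(n\sqrt\beta+\beta)$.
\end{theorem}

\begin{proof}
Let $f$ be the largest integer with $2f+2\le\min(\sqrt\beta,n/2)$.
Each application of Lemma~\ref{lem:pair} uses up at most two empty stations, so it can be applied at least $n/5$ times after a clean execution.
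Lemma~\ref{lem:cycle} gives
\[
\ell\ge\tfrac12\max(fn/5,\beta)=\Omega\bigl(n\min(\sqrt\beta,n)+\beta\bigr)\ .
\]
This is the claimed bound, since $n\sqrt\beta\le\beta$ when $\sqrt\beta\ge n$.
\end{proof}

For $\beta\ge\log^4n$, this matches Theorem~\ref{thm:upper}.

\section{Conclusion}
\label{sec:conclusion}

Stability at full load has a price in packet latency, and deliberate collisions can make it much smaller than it is for polling algorithms.
The price also depends on jamming.
For a fixed~$\lambda$, jamming changes the latency coefficients of \textsc{OF-RRW} and \textsc{MBTF}, adapted as in~\cite{ACKR}, by at most constant factors.
For the best algorithms that are stable at full load, with $\beta=n$ and no collision detection, any positive jamming rate raises the coefficient from $\Theta(n\log n/\log\log n)$ to $\Theta(n^{3/2})$.

Two cases remain open.
For small burstiness $\beta\ge256$, our bounds differ by a factor of $\cO(\log n/\log\log n)$ without jamming and $\cO(\log^2n)$ with jamming.
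For channels with both jamming and collision detection, Theorem~\ref{thm:upper} applies, but the proof of Lemma~\ref{lem:pair} does not, because a silent round can eliminate many candidates at once.
It would be interesting to know whether collision detection reduces the term $n\sqrt\beta$.

\end{document}
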